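\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{ex}{Example}
\newcommand{\M}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The exact cost of the Hill horror: optimal tail index inference\\ when Karamata's function is completely monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hill horror distribution has tail quantile function $t^\gamma\ln t$. The Hill and generalized Hill estimators miss its index $\gamma$ by an amount of order at least $1/\ln n$, and second order conditions allow no better rate. We use instead a shape restriction that this distribution shares with the Pareto, Log Erlang(2,1), Burr and Fr\'echet distributions: above a given level, the function $A(t)$ in Karamata's representation is completely monotone in $\ln t$. This restriction can be tested consistently.

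We construct an upper confidence bound for $\gamma$ that is valid on the whole class for every sample size and uses no second order parameters. At the Hill horror distribution it exceeds $\gamma$ by $(1+o_P(1))\,4\pi^2/\ln^2n$. No bound that is valid on the class does better there, even in the constant. Within the class the same statistic attains the minimax rate $(\ln n)^{-2\beta}$ when $A(t)=O((\ln t)^{-\beta})$. When $A(t)=O(t^{-s})$ it attains the minimax exponent $\pi^{-1}\arccos\frac1{1+2s}$, which exceeds the Hall--Welsh exponent $\frac s{1+2s}$. A weighted Hill estimator keeps the rate $(\ln n)^{-2\beta}$ for signed mixtures of powers of the same absolute size, even with an irregular remainder of known polynomial order.
\end{abstract}

\section{Introduction and preliminaries}

The index of a heavy tail is notoriously hard to estimate when the slowly varying factor is logarithmic. The standard example is the distribution behind the ``Hill horror plot'' of \cite{EMK}. Jordanova and Stehl\'\i k \cite{JS} pursue two aims in this connection. One is inference that does not rest on second order conditions, because data cannot check them. The other is to determine the index of the Hill horror distribution without knowing its form. Their limit theorems let the sample size tend to infinity first, and so give no rate in the sample size. Here we find a condition that can be checked, and we determine the accuracy that it permits.

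Let $X_1,\dots,X_n$ be i.i.d.\ positive random variables with c.d.f.\ $F$ and order statistics $X_{(1,n)}\le\dots\le X_{(n,n)}$. Put
$$U(t)=F^{\leftarrow}(1-1/t),\qquad Q(u)=\ln U(e^u),\qquad Y_i=\ln X_{(n-i+1,n)}.$$
Then $\bar F\in RV_{-\alpha}$ if and only if $U\in RV_\gamma$, where $\gamma=1/\alpha$. The Hill estimator \cite{Hill} and the generalized Hill estimator \cite{BSS,JS,PV} are
$$\hat\gamma_{k,n,0}=\frac1k\sum_{i=1}^k(Y_i-Y_{k+1}),\qquad
\hat\gamma_{k,n,p}=\frac1p\Big(1-\Big[\frac1k\sum_{i=1}^ke^{p(Y_i-Y_{k+1})}\Big]^{-1}\Big).$$

Our main result concerns an upper confidence bound $\bar\gamma_n$, defined by a linear program. It is valid for every $n$ on the class $\M$ of Definition 1. For the Hill horror distribution we prove that
\begin{equation}\label{main}
(\ln n)^2\,(\bar\gamma_n-\gamma)\ \xrightarrow{\ P\ }\ 4\pi^2,
\end{equation}
and that no confidence bound valid on $\M$ has a smaller constant. The Hill estimator would need about $n^{\ln n/4\pi^2}$ observations to make its bias this small.

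The remainder of this section defines the class and reviews earlier work. Section 2 constructs the weights on which all upper bounds rest and applies them to a weighted Hill estimator. Section 3 treats the confidence bound and the test of the model. Section 4 gives the matching lower bounds, and Section 5 discusses the limitations. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

\subsection{Karamata's representation and complete monotonicity}

If $U$ is smooth, Karamata's representation can be written as
$$U(t)=c\,t^\gamma\exp\Big(\int_{t_0}^tA(x)\frac{dx}x\Big),\qquad\text{that is,}\qquad Q'(u)=\gamma+A(e^u).$$
We call $A$ Karamata's function. Fix a level $u_*>0$.

\begin{df}
A function $q$ on $(u_*,\infty)$ is \emph{admissible} if $q'$ is completely monotone, that is, $(-1)^jq^{(j+1)}\ge0$ for all $j\ge0$. By Bernstein's theorem this means that
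\begin{equation}\label{rep}
q'(u)=\gamma+\int_{(0,\infty)}e^{-ru}\,\nu(dr),\qquad u>u_*,
\end{equation}
with a number $\gamma=\gamma(q)\ge0$ and a measure $\nu\ge0$. We write $F\in\M=\M(u_*)$ if $Q$ is admissible on $(u_*,\infty)$.
\end{df}

Thus $A(t)=\int t^{-r}\nu(dr)$ is an arbitrary positive mixture of the usual second order terms $t^{-r}$. Nothing is assumed about the size of $\nu$, or about $F$ below its $(1-e^{-u_*})$-quantile. The following distributions belong to $\M(u_*)$ for every $u_*>0$.

\begin{ex}[\textbf{Hill horror}]
Here $U(t)=t^\gamma\ln t$ and $Q'(u)=\gamma+1/u$. So $\nu$ is Lebesgue measure.
\end{ex}

\begin{ex}[\textbf{Log Erlang(2,1)}]
Let $\bar F(x)=(1+\ln x)/x$ for $x>1$. Then $Q$ is the inverse of $y-\ln(1+y)$. Kendall's identity for the gamma process gives (see \cite{BKKK})
$$Q(u)=u+\int_0^\infty(1-e^{-ru})\frac{r^{r-1}e^{-r}}{\Gamma(1+r)}\,dr .$$
So $\gamma=1$ and $\nu$ has density $r^re^{-r}/\Gamma(1+r)$. This density tends to $1$ at zero and is asymptotic to $(2\pi r)^{-1/2}$ at infinity. The distribution $\bar F(x)=e\ln x/x$, $x>e$, differs only by a scale factor. Together with Example 1, these are the three logarithmic examples studied in \cite{JS}.
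\end{ex}

\begin{ex}[\textbf{Algebraic corrections}]
The Pareto distribution has $\nu=0$. For the Burr distribution with $U(t)=(t^s-1)^{\gamma/s}$, the Fr\'echet distribution and the absolute Cauchy distribution, $Q'(u)$ equals respectively
$$\frac{\gamma}{1-e^{-su}},\qquad \gamma\int_0^1(1-e^{-u})^{-x}\,dx,\qquad \frac{\pi e^{-u}}{\sin(\pi e^{-u})}.$$
Each is a series in powers of $e^{-u}$ with nonnegative coefficients.
\end{ex}

\subsection{The second order condition and earlier results}

Suppose that $F\in\M$, $\gamma>0$ and $\nu\ne0$. Then $A$ is regularly varying with index $\rho=-\inf\operatorname{supp}\nu$. So our restriction is stronger than the second order condition. Its advantage is that it can be refuted. Any distribution can be made to satisfy the second order condition by a change beyond an arbitrarily high quantile, whereas every fixed $F\notin\M$ is eventually detected (Theorem \ref{t:valid}).

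Under the second order condition with $\rho=0$, the generalized Hill estimator has random error of order $k^{-1/2}$ and bias asymptotic to $A(n/k)$ for every $p<\alpha/2$; see \cite{BSS,PV}. No choice of $k$ and $p$ therefore improves on the order $1/\ln n$ in Example 1. The estimators of \cite{JS2} for this example use the form of the distribution.

Hall and Welsh \cite{HW} showed that $n^{-s/(1+2s)}$ is the best rate when the remainder is $O(t^{-s})$, and Drees \cite{Drees} extended the lower bound to nonalgebraic remainders. These rates are the benchmark for adaptive estimators \cite{BT,CK,LST} and for recent confidence sets \cite{Honest}. The conservative estimators of \cite{GPZ} are based on the Hill estimator. Bias correction, as in \cite{FH}, gains a power of $n$ when the exponents in the expansion of $A$ are separated. We assume no such separation.

Several of our tools come from elsewhere.
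\begin{itemize}
\item Weighted sums of log-spacings are the kernel estimators of Cs\"org\H o, Deheuvels and Mason \cite{CDM}.
\item Obtaining a one-sided bound by optimizing a functional over a confidence band is Donoho's method \cite{Donoho}. The use of complex analysis to evaluate such optimization problems is developed by Polyanskiy and Wu \cite{PW}.
\item An exponent of arcsine type appears in the work of Brown and Grabovsky \cite{BG} on deterministic extrapolation of completely monotone functions to a finite point.
\item Squared Bessel functions are known extremal functions for power weights; see \cite{HV}. The associated quadrature formula is from \cite{FO,GR}.
\item Squaring a rate at the edge of a spectrum is the familiar gain of the Lanczos method over the power method.
\end{itemize}

\section{Weighted Hill estimators}

\subsection{Pareto case}

Let $E_1^*\ge\dots\ge E_n^*$ be the ordered logarithms of a standard Pareto sample, that is, ordered standard exponential variables. By the quantile transformation we may and do assume that $Y_i=Q(E_i^*)$. Put
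$$\ell_i=\ln\frac ni,\qquad z=2+2\ln(2n^2),\qquad B_n=\Big\{|E_i^*-\ell_i|\le \frac z{\sqrt i},\ i=1,\dots,n\Big\}.$$

\begin{prop}\label{p:band}
For every $n$, $P(B_n)\ge1-1/n$.
\end{prop}

\noindent\textbf{Proof:} By R\'enyi's representation, $E_i^*$ is distributed as $\sum_{j=i}^nE_j/j$ with independent standard exponential $E_j$. Its mean $m_i$ satisfies $|m_i-\ell_i|\le1/i$. We have $-\ln(1-x)-x\le x^2$ for $|x|\le1/2$. Hence, for $\lambda=\pm\sqrt i/2$,
$$\ln Ee^{\lambda(E_i^*-m_i)}\le\lambda^2\sum_{j\ge i}j^{-2}\le\frac12 .$$
Markov's inequality gives $P(\sqrt i\,|E_i^*-\ell_i|>z)\le2e^{1/2}e^{-(z-1)/2}=n^{-2}$. Now sum over $i$. \hfill$\Box$

\subsection{Construction of the weights}

We need weights whose Laplace transform is much larger at $r=0$ than on most of the support of $\nu$. The noise at level $u$ grows like $e^{u/2}$, so the cost of the weights is the size of their transform on the line $\operatorname{Re}r=-1/2$. This suggests the substitution
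\begin{equation}\label{xi}
\cosh\xi=\frac{1+2r}{1+2s},\qquad|\operatorname{Im}\xi|<\pi,
\end{equation}
with a parameter $s\ge0$. For $\operatorname{Re}r\ge-1/2$ it determines $\xi=\xi(r)$ up to sign. The value $\xi(r)$ is real for $r\ge s$. For $0\le r\le s$ it is imaginary and
$$|\xi(r)|\le|\xi(0)|=\pi\omega(s),\qquad\text{where}\quad \omega(s)=\frac1\pi\arccos\frac1{1+2s}.$$
If $s=0$, then $\xi(r)=2\arsinh\sqrt r$.

\begin{prop}\label{p:weights}
Let $\phi$ be the characteristic function of a symmetric distribution on $[-\tau,\tau]$. Put $\Phi(r)=\phi(\xi(r))$ and
\begin{equation}\label{w}
w(v)=\frac1{2\pi\ii}\int_{\operatorname{Re}r=-1/2}\frac{\Phi(r)}{(1+r)^3}\,e^{rv}\,dr,\qquad
T_a(q)=-\int_0^\infty w'(v)\,q(a+v)\,dv .
\end{equation}
Then $w$ is real and continuously differentiable, $w(0)=0$, and
\begin{equation}\label{noise}
|T_a(q)|\le e^{\pi\tau/2}\int_0^\infty e^{-v/2}|q(a+v)|\,dv .
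\end{equation}
If $q'$ has the form \eqref{rep} on $[a,\infty)$, with $\nu$ possibly signed and $\int e^{-ra}|\nu|(dr)<\infty$, then
\begin{equation}\label{bias}
T_a(q)=\gamma\,\Phi(0)+\int\frac{\Phi(r)}{(1+r)^3}\,e^{-ra}\,\nu(dr).
\end{equation}
\end{prop}

\noindent\textbf{Proof:} The function $\cosh$ maps the strip $|\operatorname{Im}\xi|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$ and identifies only $\xi$ with $-\xi$. Since $\phi$ is even and entire, $\Phi$ is holomorphic on a neighbourhood of the half-plane $\operatorname{Re}r\ge-1/2$. On this half-plane $\operatorname{Re}\cosh\xi\ge0$, so $|\operatorname{Im}\xi|\le\pi/2$ and
$$|\Phi(r)|\le e^{\tau|\operatorname{Im}\xi|}\le e^{\pi\tau/2}.$$
The function $w$ is real because $\Phi(\bar r)=\overline{\Phi(r)}$, and $w(v)=O(e^{-v/2})$. On the line of integration $|r|=|1+r|$. Differentiating under the integral sign, we get
$$|w'(v)|\le\frac{e^{(\pi\tau-v)/2}}{2\pi}\int_{-\infty}^\infty\frac{dy}{1/4+y^2}=e^{(\pi\tau-v)/2},$$
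which proves \eqref{noise}. Moving the line to the right shows that $w(0)=0$. Fubini's theorem and Cauchy's formula give
$$\int_0^\infty w(v)e^{-rv}\,dv=\frac{\Phi(r)}{(1+r)^3},\qquad r\ge0.$$
Integration by parts gives $T_a(q)=\int_0^\infty w(v)q'(a+v)\,dv$, and \eqref{bias} follows. \hfill$\Box$

\subsection{Regularly varying case}

The improvement in rate needs neither positivity of $\nu$ nor smoothness of $F$.

\begin{thm}\label{t:point}
Let $\gamma,\beta,\kappa>0$. Suppose that $Q(u)=Q_0(u)+O(e^{-\kappa u})$ as $u\to\infty$, where $Q_0'$ has the form \eqref{rep} for large $u$ with a signed $\nu$ such that
$$\int e^{-ru}\,|\nu|(dr)=O(u^{-\beta}).$$
Let $\phi_0$ be the characteristic function of an even $C^\infty$ density with support in $[-1,1]$. Take $k=\lfloor\sqrt n\rfloor$ and $\tau=\lambda\ln n$, where $0<\pi\lambda<\min(\kappa,1/2)$. Define $w$ by \eqref{w} with $s=0$ and $\phi(\xi)=\phi_0(\tau\xi)$, and put
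$$\hat\gamma^{\,w}_{k,n}=\sum_{i=1}^{k-1}w\Big(\ln\frac ki\Big)(Y_i-Y_{i+1}).$$
Then for all large $n$, with probability at least $1-1/n$,
$$|\hat\gamma^{\,w}_{k,n}-\gamma|\le C(\ln n)^{-2\beta}.$$
\end{thm}

\noindent\textbf{Proof:} Let $a=\ell_k$ and $\ell_0=\infty$. Put $\hat Q(u)=Y_i$ for $\ell_i<u\le\ell_{i-1}$. Then $\hat\gamma^{\,w}_{k,n}=T_a(\hat Q)$.

Work on $B_n$ with $n$ large. For $i\le k$ we have $E_i^*\ge E_k^*\ge a-1$, and $Q_0$ is Lipschitz near infinity. Hence, for $u=a+v\in(\ell_i,\ell_{i-1}]$,
$$|\hat Q(u)-Q_0(u)|\le C\big(e^{-\kappa a}+z/\sqrt i+u-\ell_i\big).$$
If $i\ge2$, then $u-\ell_i\le2/\sqrt i$ and $1/\sqrt i\le e^{v/2}/\sqrt k$. If $i=1$, then $u-\ell_1=v-\ln k$. So \eqref{noise} gives
$$|T_a(\hat Q)-T_a(Q_0)|\le Cn^{\pi\lambda/2}\big(n^{-\kappa/2}+n^{-1/4}\ln^2n\big).$$
By the choice of $\lambda$, this is bounded by a negative power of $n$.

It remains to bound the bias. For small $r$,
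$$|\nu|((0,r])\le e\int e^{-x/r}\,|\nu|(dx)\le Cr^\beta,$$
and after enlarging $C$ the bound $Cr^\beta$ holds for all $r\le1$. On this range $\xi(r)\ge\sqrt r$. Also $|\phi_0(x)|\le C(1+|x|)^{-2\beta-1}$. The part of the integral in \eqref{bias} over $r>1$ is $O(e^{-a})$. Therefore
$$|T_a(Q_0)-\gamma|\le C\int_{(0,1]}(1+\tau\sqrt r)^{-2\beta-1}|\nu|(dr)+Ce^{-a}\le C\tau^{-2\beta},$$
where the last step splits the integral at the points $4^j\tau^{-2}$. \hfill$\Box$

\medskip
\noindent\emph{Note:} 1. The estimator does not depend on $\beta$. It is a linear combination of the points of the Hill plot, because $i(Y_i-Y_{i+1})=i\hat\gamma_{i,n,0}-(i-1)\hat\gamma_{i-1,n,0}$.

2. The theorem covers distributions that violate the second order condition. An example is $A(e^u)=\sin(\ln u)/u$, for which $\nu$ has the bounded density $\operatorname{Im}\big(r^{-\ii}/\Gamma(1-\ii)\big)$. The remainder term allows shifted or rounded data, with $\kappa\le\gamma$.

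\section{A confidence bound for every sample size}

Call an admissible function $q$ \emph{feasible} if
\begin{equation}\label{LP}
q\Big(\ell_i-\frac z{\sqrt i}\Big)\le Y_i\le q\Big(\ell_i+\frac z{\sqrt i}\Big)
\qquad\text{for all $i$ with }\ \ell_i-\frac z{\sqrt i}>u_* .
\end{equation}
Define
$$\bar\gamma_n=\sup\{\gamma(q):q\text{ is feasible}\},\qquad \sup\emptyset=0.$$
The constraints are linear in $\gamma$, $\nu$ and the additive constant of $q$. No number of order statistics has to be chosen.

\begin{thm}\label{t:valid}
\leavevmode
\begin{enumerate}
\item Let $F\in\M$. For every $n$, with probability at least $1-1/n$, a feasible function exists and $\gamma\le\bar\gamma_n$.
\item Let $F\notin\M$. For all large $n$, with probability at least $1-1/n$, no feasible function exists.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof:} 1. On $B_n$ the nondecreasing function $Q$ satisfies \eqref{LP}, whatever $F$ is. If $F\in\M$, it is therefore feasible.

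2. Work on $B_n$ and let $q$ be feasible. Put $h(u)=ze^{u/2}/\sqrt n$. We claim that
\begin{equation}\label{sandwich}
q(u)\le Q(u+5h(u)),\qquad Q(u)\le q(u+5h(u)),\qquad\text{if } u>u_*\text{ and }h(u)\le1/10 .
\end{equation}
Write $h=h(u)$ and take $i=\lfloor ne^{-u-2h}\rfloor$. Since $ne^{-u}=z^2/h^2$, we have $i\ge z^2/(2h^2)$. Hence $z/\sqrt i\le2h$ and
$$u+2h\le\ell_i\le u+2h+1/i\le u+3h .$$
So both arguments in the $i$th constraint lie in $[u,u+5h]$. Both $q$ and $Q$ satisfy this constraint, and \eqref{sandwich} follows.

Suppose that for infinitely many $n$ some outcome in $B_n$ admits a feasible $q_n$. By \eqref{sandwich}, along these $n$ we have $q_n\to Q$ at the continuity points of $Q$ in $(u_*,\infty)$. The $q_n$ are concave and $Q$ is monotone, so the convergence holds on all of $(u_*,\infty)$. For each $u'>u_*$ the functions $q_n(u'+\cdot)-q_n(u')$ are Bernstein functions. Pointwise limits of Bernstein functions are Bernstein functions \cite[Chapter 3]{SSV}. Hence $F\in\M$. \hfill$\Box$

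\medskip
Next we bound the excess $\bar\gamma_n-\gamma$. For $b,\beta>0$ put
\begin{equation}\label{Delta}
\Delta_n=b\,\Gamma(1+\beta)\Big(\frac{2\pi}{\ln n}\Big)^{2\beta}.
\end{equation}
We use the normalized Bessel function $j_\beta(x)=\Gamma(1+\beta)(2/x)^\beta J_\beta(x)$. It is the characteristic function of the density proportional to $(1-y^2)^{\beta-1/2}$ on $[-1,1]$, and $j_\beta(x)^2\le C(1+|x|)^{-2\beta-1}$. The classical integral $\int_0^\infty J_\beta(x)^2\,dx/x=1/(2\beta)$ (see \cite{Watson}) gives
\begin{equation}\label{lambda0}
\lambda_0:=\int_0^\infty j_\beta(x)^2\,d(x^{2\beta})=4^\beta\,\Gamma(1+\beta)^2 .
\end{equation}

\begin{thm}\label{t:upper}
Let $F\in\M$ and $M=Q'(u_*+1)$. There are $n_0$ and $C$, depending only on $u_*$, such that the following statements hold on $B_n$ for $n\ge n_0$.
\begin{enumerate}
\item For every $s>0$,
$$\bar\gamma_n-\gamma\le\nu((0,s))+CM\,n^{-\omega(s)}\ln^2n .$$
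\item If $A(t)\sim b(\ln t)^{-\beta}$ with $b,\beta>0$, then $\bar\gamma_n-\gamma\le(1+o(1))\Delta_n$, where the $o(1)$ is nonrandom.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof:} Let $a=u_*+2$ and define $\bar u$ by $h(\bar u)=1/10$. Choose $n_0$ so that $\bar u\ge a+1$ for $n\ge n_0$. Let $q$ be feasible. Apply the first inequality of \eqref{sandwich} at $u$ and the second at $u-5h(u)$. This gives
\begin{equation}\label{env}
|q(u)-Q(u)|\le5Mh(u),\qquad a\le u\le\bar u .
\end{equation}
By concavity and \eqref{env},
\begin{equation}\label{slope}
0\le q'(u)\le q(a+1)-q(a)\le2M,\qquad u\ge a+1 .
\end{equation}
So $|q(u)-Q(u)|\le M/2+2M(u-\bar u)$ for $u\ge\bar u$. Since $\bar u\le\ln n$ and $e^{-(\bar u-a)/2}=10h(a)$, we obtain
$$\int_0^\infty e^{-v/2}|q(a+v)-Q(a+v)|\,dv\le CMn^{-1/2}\ln^2n .$$

Now let $\phi$ be as in Proposition \ref{p:weights} and nonnegative on the real line. It is also positive on the imaginary axis, so $\Phi\ge0$ on $[0,\infty)$. The measure in the representation of $q$ is positive. Hence \eqref{bias} gives $\gamma(q)\Phi(0)\le T_a(q)$. We apply \eqref{bias} to $Q$ and \eqref{noise} to $q-Q$, and take the supremum over $q$:
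\begin{equation}\label{oracle}
\Phi(0)\,(\bar\gamma_n-\gamma)\le\int\Phi(r)e^{-ra}\,\nu(dr)+CMe^{\pi\tau/2}n^{-1/2}\ln^2n .
\end{equation}
Note also that $\int e^{-ra}\nu(dr)\le M$.

1. Take $\tau=(\ln n)/\pi$ and $\phi(\xi)=\cos^2(\tau\xi/2)$. Then $\Phi\le\Phi(0)$ on $[0,s)$ and $\Phi\le1$ on $[s,\infty)$. Moreover
$$\Phi(0)=\cosh^2(\tau\pi\omega(s)/2)\ge n^{\omega(s)}/4 .$$
Substitution in \eqref{oracle} gives the assertion.

2. Take $s=0$, $\tau=(\ln n-\sqrt{\ln n})/\pi$ and $\phi(\xi)=j_\beta(\tau\xi/2)^2$. Then $\Phi(0)=1$, and the last term of \eqref{oracle} is smaller than every negative power of $\ln n$.

Let $\mu_\tau$ be the image of the finite measure $e^{-ra}\nu(dr)$ under $x=\tau\arsinh\sqrt r$. The integral in \eqref{oracle} equals $\int j_\beta^2\,d\mu_\tau$. By Karamata's Tauberian theorem \cite{BGT}, $\nu((0,r])\sim br^\beta/\Gamma(1+\beta)$ as $r\to0$. Hence, for all $x>0$,
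$$\tau^{2\beta}\mu_\tau([0,x])\to\frac{b\,x^{2\beta}}{\Gamma(1+\beta)},\qquad
\tau^{2\beta}\mu_\tau([0,x])\le C'x^{2\beta},$$
where $C'$ depends on $F$. The second relation and the decay of $j_\beta^2$ give $\tau^{2\beta}\int_{x>K}j_\beta^2\,d\mu_\tau=O(1/K)$, uniformly in $\tau$. Therefore
$$\int j_\beta^2\,d\mu_\tau\sim\frac{b\,\lambda_0}{\Gamma(1+\beta)}\,\tau^{-2\beta}\sim\Delta_n .$$
\hfill$\Box$

\section{How small can the error be?}

A sequence of statistics $V_n$ is an \emph{honest upper bound} of level $1-\eta$ on a class of distributions if
$$\liminf_{n\to\infty}\ \inf_G\,P_G(\gamma(G)\le V_n)\ge1-\eta,$$
where $G$ runs through the class. We call a sequence $F_n$ \emph{indistinguishable} from $F$ if the total variation distance between the laws of the two samples of size $n$ tends to zero. Suppose this holds and $F_n$ has index $\gamma_n\ge\gamma$. Two standard consequences follow.
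\begin{itemize}
\item If $V_n$ is honest on a class that contains all $F_n$, then $\liminf P_F(V_n\ge\gamma_n)\ge1-\eta$.
\item Every estimator has error at least $(\gamma_n-\gamma)/2$ with probability at least $1/2-o(1)$, under $F$ or under $F_n$.
\end{itemize}

\subsection{Indistinguishable tails}

\begin{prop}\label{p:KL}
Suppose that on $(u_1,\infty)$ the derivatives $Q'$ and $Q''$ are bounded and $Q'\ge\gamma>0$. Let $d$ be continuous there, with $Q'+d\ge\gamma$ and $|d(u)|\le\delta e^{\vartheta u}$, where $0<\vartheta<1/2$. Define $F_1$ by
$$Q_1(u)=Q(u)\quad(u\le u_1),\qquad Q_1(u)=Q(u)+\int_{u_1}^ud(v)\,dv\quad(u>u_1).$$
Then the Kullback--Leibler divergence of $F_1$ from $F$ is at most $C\delta^2$, where $C$ depends only on $F$, $u_1$ and $\vartheta$.
\end{prop}

\noindent\textbf{Proof:} Let $S=Q^{-1}\circ Q_1$ on $(u_1,\infty)$ and $S(u)=u$ on $(0,u_1]$. If $E$ is standard exponential, then $e^{Q(E)}$ has c.d.f.\ $F$ and $e^{Q(S(E))}$ has c.d.f.\ $F_1$. So it suffices to bound the divergence of $S(E)$ from $E$, which equals
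$$\int_0^\infty\big(S(u)-u-\ln S'(u)\big)e^{-u}\,du=\int_0^\infty\big(S'(u)-1-\ln S'(u)\big)e^{-u}\,du .$$
For $u>u_1$ the derivative $S'(u)=Q_1'(u)/Q'(S(u))$ is bounded away from zero. Hence $S'-1-\ln S'\le C(S'-1)^2$. Further, $|S(u)-u|\le|Q_1(u)-Q(u)|/\gamma\le C\delta e^{\vartheta u}$, and so
$$|S'(u)-1|\le\gamma^{-1}\big(|d(u)|+|S(u)-u|\sup|Q''|\big)\le C\delta e^{\vartheta u}.$$
The assertion follows because $2\vartheta<1$. \hfill$\Box$

\medskip
The next statement is the counterpart of Proposition \ref{p:weights}. The critical value $\tau=(\ln n)/\pi$ is the same as in the proof of Theorem \ref{t:upper}, which is why the constants match.

\begin{prop}\label{p:gap}
Let $F\in\M$ have $\gamma>0$ and $\int re^{-ru_*}\nu(dr)<\infty$. Fix $s\ge0$ in \eqref{xi}, and let $\liminf\pi\tau_n/\ln n>1$. Let $\sigma_n$ be finite signed measures on $[0,\infty)$ such that $\nu+\sigma_n\ge0$,
$$\int\cos(t\xi(r))\,\sigma_n(dr)=0\quad(0\le t\le\tau_n),\qquad
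\sup_n\int e^{\tau_n|\operatorname{Im}\xi(r)|}\,|\sigma_n|(dr)<\infty .$$
Define $F_n$ as in Proposition \ref{p:KL}, with $u_1=u_*$ and $d(u)=\int e^{-ru}\sigma_n(dr)$. Then $F_n\in\M$, its index is $\gamma+\sigma_n(\{0\})$, and it is indistinguishable from $F$.
\end{prop}

\noindent\textbf{Proof:} Only the last assertion needs proof. Choose $\theta\in(\pi\omega(s),\pi/2)$ with $\liminf2\theta\tau_n/\ln n>1$. By \eqref{xi}, $e^{-ru}=G_u(\xi(r))$, where
$$G_u(\xi)=\exp\Big(\frac u2-\frac u2(1+2s)\cosh\xi\Big).$$
Let $\hat G_u$ be the Fourier transform of $G_u$. Move the line of integration to $|\operatorname{Im}\xi|=\theta$. For $u>u_*$ this gives
$$|\hat G_u(t)|\le e^{-\theta|t|}\,e^{u/2}\int_{-\infty}^\infty e^{-\frac u2\cos\theta\cosh x}\,dx\le Ce^{-\theta|t|}e^{\vartheta u},\qquad \vartheta=\frac{1-\cos\theta}2<\frac12 .$$
The inversion formula $G_u(\xi)=\pi^{-1}\int_0^\infty\hat G_u(t)\cos(t\xi)\,dt$ extends analytically to $|\operatorname{Im}\xi|<\theta$. We integrate it with respect to $\sigma_n$. The values $t\le\tau_n$ contribute nothing, and $|\operatorname{Im}\xi(r)|\le\pi\omega(s)<\theta$ for $r\ge0$. Therefore
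$$|d(u)|\le Ce^{\vartheta u}\int\!\!\int_{\tau_n}^\infty e^{-t(\theta-|\operatorname{Im}\xi(r)|)}\,dt\,|\sigma_n|(dr)\le Ce^{-\theta\tau_n}e^{\vartheta u}.$$
By Proposition \ref{p:KL}, the divergence between the samples is at most $Cne^{-2\theta\tau_n}$, which tends to zero. Pinsker's inequality completes the proof. \hfill$\Box$

\subsection{The exact constant}

\begin{thm}\label{t:exact}
Let $F\in\M$ have $\gamma>0$ and $\int re^{-ru_*}\nu(dr)<\infty$. Suppose that $\nu$ has a density $f$ such that, for some $b,\beta>0$,
$$f(r)\sim\frac{b\,r^{\beta-1}}{\Gamma(\beta)}\quad(r\to0),\qquad \inf_{r\ge r_0}rf(r)>0\quad\text{for every }r_0>0 .$$
Let $\Delta_n$ be given by \eqref{Delta}.
\begin{enumerate}
\item Every honest upper bound $V_n$ of level $1-\eta$ on $\M$ satisfies
$$\liminf_{n\to\infty}P_F\big(V_n-\gamma\ge(1-\epsilon)\Delta_n\big)\ge1-\eta\qquad\text{for all }\epsilon>0 .$$
\item $(\bar\gamma_n-\gamma)/\Delta_n\to1$ in probability.
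\end{enumerate}
In Examples 1 and 2 the conditions hold with $b=\beta=1$, so that $\Delta_n=4\pi^2/\ln^2n$.
\end{thm}

\noindent\textbf{Proof:} Let $x_1<x_2<\dots$ be the positive zeros of $J_\beta$. We use the following quadrature formula of Grozev and Rahman \cite{GR}. If $g_1$ is even and entire of exponential type at most $2$, and $\int_0^\infty|g_1(x)|x^{2\beta+1}dx<\infty$, then
$$\int_0^\infty g_1(x)\,x^{2\beta+1}\,dx=\sum_{j\ge1}\frac{2x_j^{2\beta}}{J_\beta'(x_j)^2}\,g_1(x_j),$$
and the series converges absolutely.

Let $g$ be even and entire of exponential type at most $2$, with $\int_0^\infty|g|\,d(x^{2\beta})<\infty$. Apply the formula to $g_1(x)=(g(x)-g(0)j_\beta(x)^2)/x^2$. With $\lambda_0$ from \eqref{lambda0} we get
\begin{equation}\label{quad}
\int_0^\infty g\,d(x^{2\beta})=\lambda_0\,g(0)+\sum_{j\ge1}\lambda_j\,g(x_j),
\end{equation}
where the $\lambda_j$ are positive and do not depend on $g$.

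Fix $\epsilon\in(0,1)$ and an even integer $N>2\beta+1$. The function
$$\chi(x)=\Big(\frac{\sin(\epsilon x/N)}{\epsilon x/N}\Big)^N$$
has exponential type $\epsilon$ and satisfies $0\le\chi\le1=\chi(0)$ on the real line. Define on $[0,\infty)$ the signed measure
$$\sigma=\chi\cdot\Big(\lambda_0\delta_0+\sum_{j\ge1}\lambda_j\delta_{x_j}-d(x^{2\beta})\Big),$$
where $\delta_x$ is the unit mass at $x$. By \eqref{quad}, $\sigma$ is finite and $\int\cos(tx)\,\sigma(dx)=0$ for $|t|\le2-\epsilon$.

Take $s=0$ and $\tau=(1+\epsilon)(\ln n)/\pi$. Let $\sigma_n$ be the image of
$$\frac{(1-\epsilon)\,b}{\Gamma(1+\beta)}\,\tau^{-2\beta}\,\sigma$$
under $r=\sinh^2(x/\tau)$, that is, under $x=\tau\xi(r)/2$. Then $\sigma_n$ annihilates $\cos(t\xi)$ for $0\le t\le\tau_n:=(1-\epsilon/2)\tau$. We have $\pi\tau_n/\ln n=(1+\epsilon)(1-\epsilon/2)>1$. The total variation of $\sigma_n$ is bounded, and $\xi$ is real on $[0,\infty)$.

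We check that $\nu+\sigma_n\ge0$. With $y=\arsinh\sqrt r$, the negative part of $\sigma_n$ has density
$$\frac{(1-\epsilon)\,b}{\Gamma(\beta)}\,\chi(\tau y)\,\frac{y^{2\beta-1}}{\sqrt{r(1+r)}} .$$
Since $\chi\le1$, this is at most $f(r)$ on an interval $(0,r_0]$ that does not depend on $n$. For $r\ge r_0$ it is at most $C\tau^{-N}/r$, and hence at most $f(r)$ when $n$ is large.

Proposition \ref{p:gap} now gives $F_n\in\M$, indistinguishable from $F$, with index
$$\gamma_n=\gamma+\frac{(1-\epsilon)\,b\,\lambda_0}{\Gamma(1+\beta)\,\tau^{2\beta}}=\gamma+\frac{1-\epsilon}{(1+\epsilon)^{2\beta}}\,\Delta_n .$$
As $\epsilon$ is arbitrary, statement 1 follows. By Theorem \ref{t:valid} it applies to $\bar\gamma_n$ with every $\eta>0$. The condition on $f$ at zero implies $A(t)\sim b(\ln t)^{-\beta}$. So Theorem \ref{t:upper} gives the opposite inequality, and statement 2 follows. \hfill$\Box$

\medskip
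\noindent\emph{Note:} No finite number of sign conditions changes the order $1/\ln n$. To see this, let $F$ be the Hill horror distribution, fix $m\ge1$ and put $L=\ln n$. Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,3]$ and $\psi=1$ on $[4,\infty)$. Take $d(u)=c\,\psi(u/L)/L$ in Proposition \ref{p:KL}. If $c=c(m)$ is small, then
$$|d^{(j)}(u)|\le j!\,u^{-j-1}=|Q^{(j+1)}(u)|,\qquad 1\le j\le m .$$
So $(-1)^jQ_1^{(j+1)}\ge0$ for $0\le j\le m$. The new Karamata function lies between $0$ and $1/\ln t$, and equals $1/\ln t$ for large $t$. The new index is $\gamma+c/\ln n$. For large $n$ we have $|d(u)|\le n^{-3/4}e^{u/4}$, so the new distribution is indistinguishable from $F$.

\subsection{Minimax rates}

For $B,\beta,s>0$ consider the classes
\begin{align*}
\mathcal L_\beta&=\{F\in\M:\ \gamma\le B,\ A(e^u)\le Bu^{-\beta}\text{ for }u>u_*\},\\
\mathcal H_s&=\{F\in\M:\ \gamma\le B,\ A(e^u)\le Be^{-su}\text{ for }u>u_*\}.
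\end{align*}
The statistic $\bar\gamma_n$ does not depend on $B$, $\beta$ or $s$. We now compare it with arbitrary estimators $\hat\gamma_n$.

\begin{thm}\label{t:minimax}
\leavevmode
\begin{enumerate}
\item There are $c,C>0$ such that
$$\sup_{\mathcal L_\beta}P\big(|\bar\gamma_n-\gamma|>C(\ln n)^{-2\beta}\big)\to0,\qquad
\liminf_{n\to\infty}\,\inf_{\hat\gamma_n}\,\sup_{\mathcal L_\beta}P\big(|\hat\gamma_n-\gamma|\ge c(\ln n)^{-2\beta}\big)\ge\frac12 .$$
\item There is $C>0$ such that, for every $\epsilon>0$,
$$\sup_{\mathcal H_s}P\big(|\bar\gamma_n-\gamma|>Cn^{-\omega(s)}\ln^2n\big)\to0,\qquad
\liminf_{n\to\infty}\,\inf_{\hat\gamma_n}\,\sup_{\mathcal H_s}P\big(|\hat\gamma_n-\gamma|\ge n^{-\omega(s)-\epsilon}\big)\ge\frac12 .$$
\end{enumerate}
\end{thm}

\noindent\textbf{Proof:} The constant $M=Q'(u_*+1)$ is bounded on both classes.

1. On $\mathcal L_\beta$ we have $\nu((0,r])\le eBr^\beta$ for $r<1/u_*$. So the bound $\mu_\tau([0,x])\le C(x/\tau)^{2\beta}$ from the proof of Theorem \ref{t:upper} holds uniformly on the class. With \eqref{oracle} this gives the upper bound.

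For the lower bound take $\gamma=B/2$ and $f(r)=br^{\beta-1}/\Gamma(\beta)$, so that $A(e^u)=bu^{-\beta}$. Use the distributions $F_n$ from the proof of Theorem \ref{t:exact} with $\epsilon=1/2$. The atoms of $\sigma_n$ in $(0,\infty)$ have total mass at most $Cb\tau^{-2\beta}$ and lie in $[x_1^2/\tau^2,\infty)$. Hence Karamata's function of $F_n$, evaluated at $e^u$, is at most
$$bu^{-\beta}+Cb\,\tau^{-2\beta}e^{-ux_1^2/\tau^2}\le C'bu^{-\beta},$$
where $C'$ depends only on $\beta$. For small $b$ and large $n$, both $F$ and $F_n$ belong to $\mathcal L_\beta$.

2. On $\mathcal H_s$ we have $\nu((0,s))=0$, so the upper bound follows from Theorem \ref{t:upper}.

For the lower bound, identify $r\in[s,\infty)$ with $\xi\in[0,\infty)$ through \eqref{xi}. Take $\gamma=B/2$ and $\nu=B\pi^{-1}(1+\xi^2)^{-1}d\xi$, which has mass $B/2$. Put $\theta_s=\pi\omega(s)$ and $\tau_n=(1+\epsilon)(\ln n)/\pi$. Let $\psi_n$ be smooth and even, equal to $1$ on $[0,\tau_n]$ and to $0$ beyond $\tau_n+1$. We choose it so that $\psi_n$, $\psi_n'$ and $\psi_n''$ are bounded uniformly in $n$. Define
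$$g_n(\xi)=\frac1\pi\int_{-\infty}^\infty\psi_n(t)\cosh(t\theta_s)\cos(t\xi)\,dt .$$
A direct estimate and two integrations by parts give $|g_n(\xi)|\le C_1e^{\tau_n\theta_s}/(1+\xi^2)$. By Fourier inversion,
$$\int_0^\infty g_n(\xi)\cos(t\xi)\,d\xi=\cosh(t\theta_s)=\cos(t\xi(0)),\qquad 0\le t\le\tau_n .$$
With $\delta_0$ the unit mass at $r=0$, put
$$\sigma_n=\frac B{\pi C_1}\,e^{-\tau_n\theta_s}\big(\delta_0-g_n(\xi)\,d\xi\big).$$
Then $|\sigma_n|\le\nu$ on $(0,\infty)$, and the conditions of Proposition \ref{p:gap} hold. For large $n$ both $F$ and $F_n$ belong to $\mathcal H_s$. Their indices differ by $cn^{-(1+\epsilon)\omega(s)}$. Since $\omega(s)<1$, this eventually exceeds $2n^{-\omega(s)-\epsilon}$. \hfill$\Box$

\medskip
\noindent\emph{Note:} The function $\arccos$ is strictly concave on $[0,1]$, so $\omega(s)>s/(1+2s)$ for all $s>0$. For $s=1/2$ the two exponents are $1/3$ and $1/4$. As $s\to0$ they behave like $2\sqrt s/\pi$ and $s$.

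\subsection{An arbitrary distribution in the class}

Finally we drop all conditions on $\nu$. At every distribution in $\M$ with $\gamma>0$, the bound $\bar\gamma_n$ loses at most a factor $n^{o(1)}$ in sample size. The comparison is with bounds that are honest for a somewhat higher level $u_*$.

\begin{thm}\label{t:every}
Let $F\in\M(u_*)$ have $\gamma>0$. There are numbers $D_n=D_n(F)\ge0$ with the following properties.
\begin{enumerate}
\item $P(0\le\bar\gamma_n-\gamma\le D_n)\ge1-1/n$ for $n\ge n_0$.
\item For every $\epsilon\in(0,1)$ and every honest upper bound of level $1-\eta$ on $\M(u_*+4)$,
$$\liminf_{n\to\infty}P_F\big(V_{\lfloor n^{1-\epsilon}\rfloor}-\gamma\ge(1-\epsilon)D_n\big)\ge1-\eta .$$
\end{enumerate}
\end{thm}

\noindent\textbf{Proof:} Let $D_n$ be the supremum of $\gamma(q)-\gamma$ over all admissible $q$ that satisfy \eqref{env}. By \eqref{slope}, $0\le D_n\le2M$. Statement 1 holds on $B_n$.

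Choose such a $q$ with $\gamma(q)\ge\gamma+(1-\epsilon)D_n$, and an integer $m>1/\epsilon$. By \eqref{env} and \eqref{slope}, $|q-Q|\le Ch$ on $[a,\infty)$. By \eqref{rep} and \eqref{slope},
$$|q^{(m)}(u)|\le(m-1)!\,q'(u-1)\le C,\qquad u\ge a+2=u_*+4,$$
and the same bound holds for $Q$. We apply the Landau--Kolmogorov inequality
$$\|g'\|\le C_m\big(\|g\|+\|g\|^{1-1/m}\|g^{(m)}\|^{1/m}\big)$$
to $g=q-Q$, with supremum norms on $[u,u+1]$. It gives $|q'(u)-Q'(u)|\le Ch(u)^{1-1/m}$ when $h(u)\le1$. When $h(u)>1$ the same bound follows from \eqref{slope}.

So Proposition \ref{p:KL} applies with $u_1=u_*+4$, $d=q'-Q'$ and $\delta=C(z/\sqrt n)^{1-1/m}$. It yields a distribution in $\M(u_*+4)$ with index $\gamma(q)$. Since $n^{1-\epsilon}\delta^2\to0$, samples of size $\lfloor n^{1-\epsilon}\rfloor$ do not distinguish it from $F$. \hfill$\Box$

\section{Discussion and conclusions}

The order $1/\ln n$ at the Hill horror distribution belongs to the second order model, and it persists under any finite number of monotonicity conditions. Complete monotonicity squares it. Under this testable restriction, one statistic is a valid upper confidence bound for all $n$ and has the optimal excess \eqref{main}. It also attains the minimax rate on the logarithmic classes and the minimax exponent on the algebraic ones.

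The results have three limitations. First, the confidence statement is one-sided and needs the level $u_*$. No useful lower bound is valid on $\M$, because the mass $\gamma$ in \eqref{rep} can be moved from $r=0$ to an arbitrarily small $r>0$. The upper bound is the one that guards against underestimating the heaviness of the tail. Second, the lower bound for the exact constant uses the presence of mass of $\nu$ at all exponents, while the upper bounds do not. Third, the comparison with the Hill estimator is asymptotic. The leading term $4\pi^2/\ln^2n$ falls below $1/\ln n$ only when $n$ exceeds about $10^{17}$. For small samples we claim validity of the bound, but no gain in accuracy.

\end{document}
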